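\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{float}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\PP}{\text{PoissProc}}
\newcommand{\tend}{t_{end}}

\title{\bf A Short Proof of Geometric Ergodicity for\\ Parameter Sampling in Markov Jump Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Markov jump processes describe systems that move between discrete states in continuous time.
The symmetrized Metropolis-Hastings algorithm of Zhang and Rao samples the parameters and the path of such a process given noisy observations.
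Its authors showed, under eight assumptions, that it is geometrically ergodic when an `ideal' sampler using the exact marginal likelihood is.
Their proof approximates one sampler by the other at large transition rates.
We give a short proof that needs no approximation.
It rests on a one-line bound for accepted moves, and on the fact that two prior paths built on the algorithm's grid have maximal correlation at most $1/\sqrt2$.
This proof uses three of the eight assumptions, bounds the spectral gap explicitly, and covers the uniformization rate that Zhang and Rao recommend but left open.
With one more of their assumptions, a few further lines give a geometric bound from every initial state.
\end{abstract}

\section{Introduction}
Markov jump processes (MJPs) serve as models of chemical reactions, queues and DNA evolution, among much else.
Bayesian inference for them usually relies on Markov chain Monte Carlo (MCMC).
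When the parameters are known, the sampler of \citet{RaoTeh13} updates the latent path on a random grid of candidate jump times.
\citet{ZhangRao21} extended it to unknown parameters, using a grid whose rate is symmetric in the current and the proposed parameter.
Their main result, Theorem~3 of that paper, says that this algorithm inherits geometric ergodicity from the ideal Metropolis-Hastings (MH) sampler in which the path is integrated out.

Their proof argues that at large rates, the MJP and its embedded chain both equilibrate between observations.
The two samplers then have nearly equal acceptance probabilities, and a drift condition can be passed from one to the other.
This takes eigenvalue conditions on the rate matrix, tail conditions on the proposal, and several layers of error estimates.

Here we show that it is enough to compare the two samplers up to a constant factor.
Part~(i) of Theorem~\ref{thm:main} obtains geometric ergodicity in this way, with an explicit rate and with no condition on the rate matrix.
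Part~(ii) gives the bound from every initial state that a drift argument provides.
For this we observe that the original assumptions force the transition rates to be bounded, after which the proof is a few lines.

\section{Markov jump processes and uniformization}
Consider an MJP on $\{1,\dots,N\}$ over the interval $[0,\tend)$, with initial distribution $\pi_0$ and rate matrix $A(\theta)$.
Write $A_s(\theta)=-A_{ss}(\theta)$ for the rate of leaving state $s$.
We denote a path by $S$, its set of jump times by $T$, and its law by $M_\theta$.
Identifying each state with a constant path, we also view $\pi_0$ as a distribution over paths.

Fix a positive number $\Omega\ge\max_sA_s(\theta)$.
Given a finite grid of times $W$, build a path by starting from $\pi_0$ and making a transition with the stochastic matrix $I+A(\theta)/\Omega$ at each point of $W$.
Let $R_\theta(S|W)$ be the probability that this produces $S$.
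{\em Uniformization} \citep{Jen53,RaoTeh13} says that the following two recipes give the same joint law of $(S,W)$:
\begin{itemize}
\item Draw $W\sim\PP(\Omega)$, a rate-$\Omega$ Poisson process, and then $S\sim R_\theta(\cdot|W)$.
\item Draw $S\sim M_\theta$, then $U\sim\PP(\Omega-A_{S(t)}(\theta))$, and set $W=T\cup U$.
\end{itemize}
Indeed, under either recipe $(S,U)$ has density
\[
\pi_0(S(0))\,e^{-\Omega\tend}\prod_{t\in T}A_{S(t-)S(t)}(\theta)\prod_{t\in U}\bigl(\Omega-A_{S(t)}(\theta)\bigr).
\]

\section{Bayesian inference via symmetrized Metropolis-Hastings}
Let $\theta$ have a positive prior density $p$ on $\Theta\subseteq\mathbb{R}^d$, and let $L(\theta,S)$ be the likelihood of the observations.
Define
\[
L(\theta)=\int L(\theta,S)\,M_\theta(\dif S),\qquad L_W(\theta)=\sum_S L(\theta,S)\,R_\theta(S|W).
\]
By uniformization, $L_W(\theta)$ has mean $L(\theta)$ when $W\sim\PP(\Omega)$.
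The posterior and its marginal over $\theta$ are
\[
\Pi(\dif\theta,\dif S)\propto p(\theta)L(\theta,S)\,\dif\theta\,M_\theta(\dif S),\qquad
\pi(\dif\theta)\propto p(\theta)L(\theta)\,\dif\theta .
\]

Algorithm~\ref{alg:sym} restates Algorithm~4 of \citet{ZhangRao21}.
It uses a proposal density $q(\vartheta|\theta)$ on $\Theta$ and a symmetric function $\Omega(\theta,\vartheta)>\max_sA_s(\theta)$.
From now on, $R_\theta$, $R_\vartheta$ and $L_W$ refer to the rate $\Omega=\Omega(\theta,\vartheta)$.
In practice, steps 3 and 4 are carried out by a forward and a backward pass over $W$.

\begin{algorithm}[H]
\caption{Symmetrized MH: one iteration from $(\theta,S)$}\label{alg:sym}
\begin{algorithmic}[1]
\State Draw $\vartheta\sim q(\cdot|\theta)$ and set $\Omega=\Omega(\theta,\vartheta)$.
\State Draw $U\sim\PP(\Omega-A_{S(t)}(\theta))$ and set $W=T\cup U$.
\State Swap $\theta$ and $\vartheta$ with probability $\alpha$, calling the resulting pair $(\theta',\vartheta')$. Here
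\[
\alpha=1\wedge r\,\frac{L_W(\vartheta)}{L_W(\theta)},\qquad r=\frac{p(\vartheta)q(\theta|\vartheta)}{p(\theta)q(\vartheta|\theta)}.
\]
\State Draw $S'$ with probability $R_{\theta'}(S'|W)\,L(\theta',S')/L_W(\theta')$. Return $(\theta',S')$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:rev}
The transition kernel $P$ of Algorithm~\ref{alg:sym} is reversible with respect to $\Pi$.
\end{proposition}
\begin{proof}
Let $(\theta,S)\sim\Pi$. By uniformization, the law of $(\theta,\vartheta,W,S)$ is proportional to
\begin{equation}\label{eq:joint}
p(\theta)q(\vartheta|\theta)\,\dif\theta\,\dif\vartheta\;\PP(\dif W|\Omega)\;R_\theta(S|W)L(\theta,S).
\end{equation}
Summing over $S$ replaces the last two factors by $L_W(\theta)$.
Since $\Omega$ is symmetric, step 3 is an MH update for this marginal, so the triplets $(\theta,\vartheta,W)$ and $(\theta',\vartheta',W)$ are exchangeable.
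Given both, $S$ and $S'$ are independent, and each is obtained from its own triplet by the rule in step 4.
Hence $(\theta,S)$ and $(\theta',S')$ are exchangeable.
\end{proof}

\section{Related work}
For known parameters, \citet{MN17} proved geometric ergodicity of the Rao-Teh sampler, taking the number of jumps as a drift function.
\citet{ZhangRao21} built on this, and theirs is the only earlier proof we know of for Algorithm~\ref{alg:sym}.
We keep this drift function in Lemma~\ref{lem:drift}.
We also keep three ideas of Zhang and Rao: bounding the acceptance probability below by a multiple of the ideal one, regenerating at constant paths, and bounding the chance of a self-transition through the likelihood bounds.
All that we need of these is proved below.

Our spectral argument follows the pattern set by \citet[Lemma~1, Propositions~8 and~10, Remark~9]{AV15} for pseudo-marginal samplers with bounded weights.
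From there we take the splitting of a function into its conditional mean and a remainder, the lower bound on the acceptance rate, and the use of Jensen's inequality.
\citet{Wang22} has related inheritance results for the exchange algorithm.
Absorbing a bounded likelihood into constants goes back to \citet{HS87}; see \citet{KimRao26} for a recent treatment of MH kernels.

In pseudo-marginal and exchange algorithms, each proposal comes with fresh auxiliary variables.
In Algorithm~\ref{alg:sym}, the new path lives on a grid containing all the old jump times, so those results do not apply as they stand.
Lemma~\ref{lem:corr} controls this dependence.
Its proof reduces the question to the two-summand case of the maximal correlation inequality of \citet{DKS01}.
Maximal correlation has been used to study data augmentation since \citet{LWK94}.

\section{Geometric ergodicity}
The ideal sampler $P_I$ is the MH chain on $\Theta$ with proposal $q$ and target $\pi$.
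Its acceptance probability and its kernel of accepted moves are
\[
\alpha_I(\theta,\vartheta)=1\wedge r\,\frac{L(\vartheta)}{L(\theta)},\qquad
K(\theta,\dif\vartheta)=\alpha_I(\theta,\vartheta)\,q(\vartheta|\theta)\,\dif\vartheta .
\]

A kernel $Q$ with stationary law $\mu$ is {\em geometrically ergodic} if it is irreducible and aperiodic, and $\|Q^n(z,\cdot)-\mu\|_{TV}\le C(z)\lambda^n$ with $\lambda<1$ and $C$ finite $\mu$-almost everywhere.
If $Q$ is reversible, its {\em spectral gap} is one minus its norm on the mean-zero functions in $L^2(\mu)$.
We use two standard criteria.
\begin{description}
\item[Spectral criterion.] A reversible, irreducible, aperiodic kernel on a countably generated space is geometrically ergodic if and only if its spectral gap is positive \citep{RR97,RT01}; see also \citet[Theorem~1]{GLR24}.
\item[Harris' theorem.] Suppose $QV\le aV+b$ for a finite function $V\ge0$ and constants $a<1$ and $b$.
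Suppose also that on each set $\{V\le m\}$, the measures $Q(z,\cdot)$ dominate a common nonzero measure.
Then for some constants $C$ and $\lambda<1$, we have $\|Q^n(z,\cdot)-\mu\|_{TV}\le C(1+V(z))\lambda^n$ for all $z$ and $n$ \citep[Theorem~1.2]{HM11}.
\end{description}
The next two assumptions are in force throughout.

\begin{assumption}\label{as:rate}
$\Omega(\theta,\vartheta)=\Omega(\theta)+\Omega(\vartheta)$, where $\Omega(\theta)>0$ and $\Omega(\theta)\ge\max_sA_s(\theta)$.
\end{assumption}
\noindent Assumption~1 of \citet{ZhangRao21} is the case $\Omega(\theta)=k_1\max_sA_s(\theta)+k_0$ with $k_1>1$ and $k_0>0$.
They found that $k_1=1$ works best in practice, and conjectured that their theorem extends to it.
That value is allowed here.

\begin{assumption}\label{as:lik}
There are constants $0<\ell\le u<\infty$ with $\ell\le L(\theta,S)\le u$ for all $(\theta,S)$.
\end{assumption}
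\noindent This is their Assumption~5. Being averages, $L(\theta)$ and $L_W(\theta)$ also lie in $[\ell,u]$.
We write $c=\ell/u$.
The remaining two assumptions are used only in part~(ii) of the theorem.

\begin{assumption}\label{as:ideal}
(a) For each $M$, there are $\kappa>0$ and a probability measure $\phi$ with $K(\theta,\cdot)\ge\kappa\phi$ whenever $\Omega(\theta)\le M$.
(b) There are $\rho\in(0,1)$, $b$ and $M_0$ with $P_I\Omega(\theta)\le(1-\rho)\Omega(\theta)+b$ whenever $\Omega(\theta)>M_0$.
\end{assumption}
\noindent This is their Assumption~4, the form in which they require the ideal sampler to be geometrically ergodic.

\begin{assumption}\label{as:prop}
The function $\Omega(\theta)$ is bounded away from zero, and bounded on bounded sets.
For each $\epsilon\in(0,1)$, we have $q(\{\vartheta:\Omega(\vartheta)\ge(1-\epsilon)\Omega(\theta)\}\,|\,\theta)>1-\epsilon$ once $\|\theta\|$ is large enough.
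\end{assumption}
\noindent The condition on $q$ is one half of their Assumption~8, and the lower bound on $\Omega$ follows from $k_0>0$.
Boundedness on bounded sets is a tacit convention in their proof: it derives the drift inequality only for large $\|\theta\|$, and treats all other parameters as lying in a set $\{\Omega\le M\}$.
We never use their Assumptions 2, 3, 6 and 7.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:rate} and~\ref{as:lik} hold.
\begin{enumerate}
\item[(i)] If the ideal sampler is geometrically ergodic, with spectral gap $\gamma$, then Algorithm~\ref{alg:sym} is geometrically ergodic, with spectral gap at least $c^4\gamma^2/36$.
\item[(ii)] If Assumptions~\ref{as:ideal} and~\ref{as:prop} hold, there are constants $C$ and $\lambda<1$ such that for every initial state $(\theta,S)$ and every $n$,
\[
\|P^n((\theta,S),\cdot)-\Pi\|_{TV}\le C(1+|T|)\lambda^n .
\]
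\end{enumerate}
\end{theorem}
\begin{proof}
We use four lemmas proved below.
Part (ii) is Harris' theorem with $V=|T|$, whose hypotheses are checked in Lemma~\ref{lem:drift}.

In part (i), $\gamma>0$ by the spectral criterion, and Lemma~\ref{lem:gap} gives the bound on the gap of $P$.
The ideal sampler can reach any set of positive $\pi$-measure from any point, and it moves only through $K$.
By~\eqref{eq:const} in Lemma~\ref{lem:acc}, $P$ can follow the same moves using constant paths, so $P$ is $(\pi\otimes\pi_0)$-irreducible.
It is aperiodic, since a period $k>1$ would give a nonconstant function fixed by $P^k$, which the gap forbids.
The spectral criterion now applies to $P$.
\end{proof}

\citet{ZhangRao21} record the chain after step 3, when its state is a triplet $(\theta,\vartheta,W)$.
Write $G$ for the kernel of steps 1--3 and $H$ for that of step 4, so that $P=GH$.
Their chain has kernel $HG$ and stationary law $\Pi G$, and $(HG)^{n+1}=HP^nG$.
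From any triplet, $H$ leads to one of finitely many states, all with $|T|\le|W|$, and $H$ maps $\Pi G$ to $\Pi$.
Both convergence statements therefore hold for that chain too, with $|W|$ in place of $|T|$.

We begin with the comparison on which both parts rest.

\begin{lemma}[accepted moves]\label{lem:acc}
Given $(\theta,S,\vartheta,W)$, the probability that the swap is accepted and the path $S'$ is returned is at least $c^2\alpha_I(\theta,\vartheta)R_\vartheta(S'|W)$. In particular,
\begin{equation}\label{eq:const}
P((\theta,S),(\dif\vartheta,\dif S'))\ \ge\ c^2e^{-\Omega(\theta,\vartheta)\tend}
\left(\frac{\Omega(\theta)}{\Omega(\theta,\vartheta)}\right)^{|T|}K(\theta,\dif\vartheta)\,\pi_0(\dif S').
\end{equation}
\end{lemma}
\begin{proof}
The probability equals $R_\vartheta(S'|W)$ times
\[
\alpha\,\frac{L(\vartheta,S')}{L_W(\vartheta)}
=\frac{L(\vartheta,S')}{L_W(\vartheta)}\wedge r\,\frac{L(\vartheta,S')}{L_W(\theta)}
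\ \ge\ c\,(1\wedge r)\ \ge\ c^2\alpha_I(\theta,\vartheta).
\]
For~\eqref{eq:const}, keep only the outcomes where $U$ is empty and $S'$ is constant.
The set $U$ is empty with probability at least $e^{-\Omega(\theta,\vartheta)\tend}$.
In that case $W=T$, and under $R_\vartheta$ each grid point is a self-transition with probability at least $1-\Omega(\vartheta)/\Omega(\theta,\vartheta)=\Omega(\theta)/\Omega(\theta,\vartheta)$, whatever the current state.
\end{proof}

Lemma~\ref{lem:acc} lets us drop the observations at the cost of a constant.
What remains is a pair of prior paths on a shared grid.
These cannot be strongly correlated, because one of them needs only half of the grid.

\begin{lemma}[shared grid]\label{lem:corr}
Fix $\theta$ and $\vartheta$. Let $W\sim\mathrm{PoissProc}(\Omega(\theta,\vartheta))$, and given $W$, draw $S\sim R_\theta(\cdot|W)$ and $S'\sim R_\vartheta(\cdot|W)$ independently.
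If $Y$ is a square-integrable function of $S$, and $Z$ one of $S'$, then
\[
\Cov(Y,Z)^2\le\tfrac12\Var(Y)\Var(Z).
\]
\end{lemma}
\begin{proof}
We may take $\E Z=0$ and, by symmetry, $\Omega(\theta)\le\Omega(\vartheta)$.
With $\Omega=\Omega(\theta,\vartheta)$, the matrix $I+2A(\theta)/\Omega$ is then stochastic, and
\[
I+A(\theta)/\Omega=\tfrac12\bigl(I+2A(\theta)/\Omega\bigr)+\tfrac12I .
\]
Split $W$ by fair coin tosses into $W_1$ and $W_2$, which are independent rate-$\Omega/2$ Poisson processes.
By the identity above, we can generate $S$ by applying $I+2A(\theta)/\Omega$ on $W_1$ and ignoring $W_2$.
Then $S$ and $S'$ are independent given $W_1$.
Setting $Z_i=\E[Z|W_i]$, we get $\Cov(Y,Z)=\Cov(Y,Z_1)$.

The law of $S'$ given $(W_1,W_2)$ depends only on $W_1\cup W_2$.
So $Z_1$ and $Z_2$ are independent and identically distributed, with mean zero and $\E[ZZ_i]=\E Z_i^2$. Therefore
\[
0\le\E(Z-Z_1-Z_2)^2=\E Z^2-2\,\E Z_1^2 ,
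\]
and the Cauchy-Schwarz inequality finishes the proof.
\end{proof}

Since $1-1/\sqrt2\ge1/4$, expanding the square shows that for either sign,
\begin{equation}\label{eq:square}
\E(Y\pm Z)^2\ \ge\ (\E Y\pm\E Z)^2+\tfrac14\bigl(\Var(Y)+\Var(Z)\bigr).
\end{equation}
We now integrate this inequality over the accepted moves of the ideal sampler.

\begin{lemma}[spectral gap]\label{lem:gap}
If $P_I$ has spectral gap $\gamma>0$, then $P$ has spectral gap at least $c^4\gamma^2/36$.
\end{lemma}
\begin{proof}
Norms are in $L^2(\Pi)$. For one iteration started from $\Pi$, define
\[
\cE_\pm(f)=\tfrac12\,\E\bigl(f(\theta,S)\pm f(\theta',S')\bigr)^2=\|f\|^2\pm\langle f,Pf\rangle .
\]
As $P$ is self-adjoint, it suffices to show $\cE_\pm(f)\ge(c^4\gamma^2/36)\|f\|^2$ for both signs and all mean-zero $f$.
The corresponding forms of the ideal sampler satisfy $\cE^I_-(h)\ge\gamma\Var_\pi(h)$ and $\cE^I_+(h)\ge\gamma\|h\|^2$ for all $h\in L^2(\pi)$.

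We first note that $K(\theta,\Theta)\ge\gamma$ for almost all $\theta$.
Otherwise, as $\pi$ has no atoms, there would be $\gamma'<\gamma$ and sets $D$ of arbitrarily small positive measure on which $K(\theta,\Theta)\le\gamma'$.
These would satisfy $\gamma\pi(D)(1-\pi(D))\le\cE^I_-(1_D)\le\gamma'\pi(D)$, which is impossible.

Put $\bar\Pi(\dif\theta,\dif S)=\pi(\dif\theta)M_\theta(\dif S)$, so that $c\bar\Pi\le\Pi\le\bar\Pi/c$.
Fix a mean-zero $f\in L^2(\Pi)$, and let $h(\theta)$ and $v(\theta)$ be the mean and variance of $f(\theta,\cdot)$ under $M_\theta$.
By $\Pi\ge c\bar\Pi$, uniformization and Lemma~\ref{lem:acc}, the law of $(\theta,\vartheta,W,S,S')$ restricted to accepted swaps is at least
\[
c^3\,\pi(\dif\theta)K(\theta,\dif\vartheta)\;\PP(\dif W|\Omega)\,R_\theta(S|W)\,R_\vartheta(S'|W).
\]
Apply~\eqref{eq:square} with $Y=f(\theta,S)$ and $Z=f(\vartheta,S')$.
Since $\pi(\dif\theta)K(\theta,\dif\vartheta)$ is symmetric and $K(\theta,\Theta)\ge\gamma$, we obtain
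\begin{equation}\label{eq:main}
\cE_\pm(f)\ \ge\ \frac{c^3}{2}\iint\bigl(h(\theta)\pm h(\vartheta)\bigr)^2\pi(\dif\theta)K(\theta,\dif\vartheta)
+\frac{c^3\gamma}{4}\int v\,\dif\pi .
\end{equation}

Write $\delta=c^4\gamma/4$. With the minus sign, the first term of~\eqref{eq:main} is $c^3\cE^I_-(h)$, so
\[
\cE_-(f)\ \ge\ \frac{c^3\gamma}{4}\Bigl(\Var_\pi(h)+\int v\,\dif\pi\Bigr)
=\frac{c^3\gamma}{4}\Var_{\bar\Pi}(f)\ \ge\ \delta\|f\|^2 .
\]

With the plus sign, the second term of~\eqref{eq:main} gives $\cE_+(f)\ge\delta\|f-h\|^2$, and it remains to control $h$.
By~\eqref{eq:joint} and Jensen's inequality,
\[
\E[\alpha\,|\,\theta,\vartheta]=\int\frac{L_W(\theta)\wedge rL_W(\vartheta)}{L(\theta)}\,\PP(\dif W|\Omega)\ \le\ \alpha_I(\theta,\vartheta).
\]
Hence $\cE_-(h)\le\cE^I_-(h)$.
For each sampler the two forms add up to $2\|h\|^2$, so $\cE_+(h)\ge\cE^I_+(h)\ge\gamma\|h\|^2$.
Finally, $\sqrt{\cE_+}$ is a seminorm bounded by $\sqrt2\,\|\cdot\|$. Using $\gamma\le1$ and $\delta\le1/4$,
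\[
\sqrt\gamma\,\|f\|\le\sqrt{\cE_+(h)}+\|f-h\|
\le\sqrt{\cE_+(f)}+(\sqrt2+1)\|f-h\|
\le3\sqrt{\cE_+(f)/\delta}.
\]
Thus both forms are at least $(\gamma\delta/9)\|f\|^2$, as required.
\end{proof}

This completes part (i). Part (ii) needs only Lemma~\ref{lem:acc} and the following.

\begin{lemma}[drift and minorization]\label{lem:drift}
Under Assumptions~\ref{as:rate}--\ref{as:prop}, $M=\sup_\theta\Omega(\theta)$ is finite.
Let $\eta=\inf_\theta\Omega(\theta)/(2M)$, and let $\kappa$ and $\phi$ be given by Assumption~\ref{as:ideal} for this $M$.
Then for every $(\theta,S)$, writing $T'$ for the jump times of $S'$,
\begin{gather*}
P((\theta,S),\cdot)\ \ge\ c^2\kappa\,e^{-2M\tend}\,\eta^{|T|}\;\phi\otimes\pi_0,\\
\E\bigl[\,|T'|\;\big|\;\theta,S\bigr]\ \le\ (1-c\eta)|T|+2M\tend .
\end{gather*}
\end{lemma}
\begin{proof}
Take $\epsilon=\rho/4$ in Assumption~\ref{as:prop}.
If a proposal has $\Omega(\vartheta)\ge(1-\epsilon)\Omega(\theta)$, so does the next state of the ideal sampler, whether or not it accepts.
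For large $\|\theta\|$, this gives
\[
P_I\Omega(\theta)\ge(1-\epsilon)^2\Omega(\theta)\ge(1-\rho/2)\Omega(\theta).
\]
Assumption~\ref{as:ideal}(b) then forces $\Omega(\theta)\le\max(M_0,2b/\rho)$.
The remaining parameters form a bounded set, so $M<\infty$.
The minorization now follows from~\eqref{eq:const}.

For the drift, note that $|W|-|T'|$ counts self-transitions.
Its mean under $R_{\theta'}(\cdot|W)$ is at least $\eta|W|$.
The law used in step 4 is at least $cR_{\theta'}(\cdot|W)$, so $\E[\,|T'|\mid\theta',\vartheta',W]\le(1-c\eta)|W|$.
Combining this with $\E[\,|W|\mid\theta,S]\le|T|+2M\tend$ gives the result.
\end{proof}

\section{Conclusion}
We have proved that the symmetrized MH algorithm inherits geometric ergodicity from the ideal sampler, without studying how the MJP itself mixes.
Lemma~\ref{lem:drift} shows that the original assumptions confine the theorem to bounded rates.
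Part~(i) of Theorem~\ref{thm:main} has no such restriction.
For example, proposing from the prior gives $\alpha_I\ge c$, so that the ideal sampler is uniformly ergodic, and part~(i) applies to every family $A(\theta)$.

Some questions remain.
The constant $c$ typically decays exponentially with the number of observations, and it would be useful to have a bound that reflects the good performance seen on long time intervals.
Our proof bounds the gap at the top of the spectrum linearly in $\gamma$, and we do not know if the square is needed at the bottom.
It would also be interesting to allow likelihoods that vanish on some paths, as \citet{MN17} do when the parameters are known.

\begin{thebibliography}{99}

\bibitem[Andrieu and Vihola(2015)]{AV15}
Andrieu, C. and Vihola, M. (2015), `Convergence properties of pseudo-marginal Markov chain Monte Carlo algorithms', {\em Annals of Applied Probability} {\bf 25}(2), 1030--1077.

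\bibitem[Dembo et~al.(2001)]{DKS01}
Dembo, A., Kagan, A. and Shepp, L.~A. (2001), `Remarks on the maximum correlation coefficient', {\em Bernoulli} {\bf 7}(2), 343--350.

\bibitem[Gallegos-Herrada et~al.(2024)]{GLR24}
Gallegos-Herrada, M.~A., Ledvinka, D. and Rosenthal, J.~S. (2024), `Equivalences of geometric ergodicity of Markov chains', {\em Journal of Theoretical Probability} {\bf 37}. arXiv:2203.04395.

\bibitem[Hairer and Mattingly(2011)]{HM11}
Hairer, M. and Mattingly, J.~C. (2011), `Yet another look at Harris' ergodic theorem for Markov chains', in {\em Seminar on Stochastic Analysis, Random Fields and Applications VI}, Birkh\"auser. arXiv:0810.2777.

\bibitem[Holley and Stroock(1987)]{HS87}
Holley, R. and Stroock, D. (1987), `Logarithmic Sobolev inequalities and stochastic Ising models', {\em Journal of Statistical Physics} {\bf 46}, 1159--1194.

\bibitem[Jensen(1953)]{Jen53}
Jensen, A. (1953), `Markoff chains as an aid in the study of Markoff processes', {\em Skandinavisk Aktuarietidskrift} {\bf 36}, 87--91.

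\bibitem[Kim and Rao(2026)]{KimRao26}
Kim, M. and Rao, V. (2026), `Spectral gap inheritance for Metropolis-Hastings with reversible proposals', arXiv:2611.02381.

\bibitem[Liu et~al.(1994)]{LWK94}
Liu, J.~S., Wong, W.~H. and Kong, A. (1994), `Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes', {\em Biometrika} {\bf 81}(1), 27--40.

\bibitem[Miasojedow and Niemiro(2017)]{MN17}
Miasojedow, B. and Niemiro, W. (2017), `Geometric ergodicity of Rao and Teh's algorithm for Markov jump processes and CTBNs', {\em Electronic Journal of Statistics} {\bf 11}(2), 4629--4648.

\bibitem[Rao and Teh(2013)]{RaoTeh13}
Rao, V. and Teh, Y.~W. (2013), `Fast MCMC sampling for Markov jump processes and extensions', {\em Journal of Machine Learning Research} {\bf 14}, 3295--3320.

\bibitem[Roberts and Rosenthal(1997)]{RR97}
Roberts, G.~O. and Rosenthal, J.~S. (1997), `Geometric ergodicity and hybrid Markov chains', {\em Electronic Communications in Probability} {\bf 2}, 13--25.

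\bibitem[Roberts and Tweedie(2001)]{RT01}
Roberts, G.~O. and Tweedie, R.~L. (2001), `Geometric $L^2$ and $L^1$ convergence are equivalent for reversible Markov chains', {\em Journal of Applied Probability} {\bf 38A}, 37--41.

\bibitem[Wang(2022)]{Wang22}
Wang, G. (2022), `On the theoretical properties of the exchange algorithm', {\em Bernoulli} {\bf 28}(3). arXiv:2005.09235.

\bibitem[Zhang and Rao(2021)]{ZhangRao21}
Zhang, B. and Rao, V. (2021), `Efficient parameter sampling for Markov jump processes', {\em Journal of Computational and Graphical Statistics} {\bf 30}(1). arXiv:1704.02369, whose numbering we follow.

\end{thebibliography}

\end{document}
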